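\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Loss}{\textnormal{\textsc{Loss}}}
\newcommand{\setR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\bD}{\mathbf D}
\DeclareMathOperator{\proj}{proj}

\title{On Pairwise Monotonicity in AI Alignment:\\ A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on a preference for response $y$ over response $z$ may end up
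giving $y$ a lower score. Bareilles et al.\ (2025) proved that, near a
nondegenerate minimum of the loss, the \emph{difference} between the scores of
$y$ and $z$ nevertheless moves in the expected direction. Their proof of this
\emph{local pairwise monotonicity} uses the implicit function theorem and the
inverse Hessian. We replace it with one inequality, of a kind that is classical
in comparative statics: a nearby parameter with a smaller score difference fits
the old data strictly worse and the new preference no better, so it cannot be
the new minimizer. This proves the full theorem, for both added and intensified
comparisons. The proof applies at every strict local minimum, requires no
smoothness, and also gives global pairwise monotonicity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Language models are commonly aligned by fitting them to human comparisons of
their responses, for instance through Direct Preference Optimization
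(DPO)~\cite{dpo}. An annotator who reports a preference for $y$ over $z$
presumably wants to make $y$ more likely. Training can have the opposite
effect~\cite{pal,razin}, so it matters what the annotator can count on.

Bareilles, Fageot, Hoang, Blanchard, Bouaziz, Rouault and
El-Mhamdi~\cite{bareilles} gave an answer for a broad family of nonlinear
models. Their main result, \emph{local pairwise monotonicity}, says that a small
change of the data in favor of $y$ against $z$ cannot decrease the score of $y$
minus the score of $z$. To prove it, they construct a branch of stationary
points by the implicit function theorem, differentiate it, expand the score
difference along it, and find the sign of a quadratic form in the inverse
Hessian. The conclusion, however, only compares two numbers. This suggests a
question:

\begin{center}
\emph{Can we tell which way the score difference moves without computing how the
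minimizer moves?}
\end{center}

We can, by comparing the values of the loss at two points. Our contributions are
the following.

\begin{itemize}
  \item We derive both forms of local pairwise
  monotonicity~\cite[Theorems~1 and~2]{bareilles} from a lemma whose proof is a
  single inequality.
  \item We need fewer hypotheses. Any strict local minimum will do, the scores
  are arbitrary functions, and one neighborhood serves for all comparisons and
  all sizes of perturbation. The hinge loss of SLiC, which~\cite{bareilles}
  excludes, is covered.
  \item We obtain global pairwise monotonicity~\cite[Theorem~3]{bareilles} from
  the same inequality, and show that it needs no convexity when the dataset
  actually changes.
\end{itemize}

Section~\ref{sec:context} discusses earlier work, and Section~\ref{sec:model}
recalls the model. Section~\ref{sec:monotonicity} contains the complete proof of
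the main result. Section~\ref{sec:other} treats global and strict monotonicity,
and Section~\ref{sec:conclusion} closes with limitations.

\section{Context and Motivations}
\label{sec:context}

\paragraph{Models with one score per alternative.}
Noothigattu, Peters and Procaccia~\cite{noothigattu} proved monotonicity of
maximum likelihood estimation for a class of random utility models that includes
Bradley-Terry~\cite{bt}. Holliday, Lesnikowski and Maura-Rivero~\cite{holliday}
use their theorem to show that DPO, viewed as a probabilistic voting rule, is
monotone. Fageot et al.~\cite{gbt} proved monotonicity for Generalized
Bradley-Terry (GBT) models, in which comparisons are graded. These results rely
on each alternative having its own free parameter.

\paragraph{Models with shared parameters.}
For linear GBT models, \cite{linear} gives conditions on the embeddings under
which individual scores are monotone, and \cite[Propositions~3.4 and~3.5]{scora}
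establishes pairwise monotonicity when comparisons are combined with ratings.
Both concern strongly convex losses. For nonlinear scores and nonconvex losses,
the only earlier proof of local pairwise monotonicity that we know is the one
in~\cite{bareilles}. The framework and the notions of monotonicity used below
come from that paper.

\paragraph{Comparative statics.}
The idea of ordering minimizers by comparing objective values is not ours. It is
the standard proof that, in a penalty method, the penalty at the optimum does
not increase with its weight~\cite[Chapter~13]{luenberger}. It also underlies the
monotone comparative statics of Topkis~\cite{topkis} and of Milgrom and
Shannon~\cite{milgrom}, a well-known alternative to the implicit function
theorem. Lemma~\ref{lem:main} is an elementary instance of this method, and
Assumption~\ref{ass:differences} is its usual condition of decreasing
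differences. What we add is the observation that the theorems on pairwise
monotonicity in~\cite{bareilles} reduce to it, once parameters are compared
through a single score difference. Our proofs use no result from the works
cited in this section.

\section{Model}
\label{sec:model}

Let $\cB$ be a set of prompts, $\cA$ a set of responses and $\cC\subset\setR$ a
set of comparison values. A parameter $\theta\in\setR^D$ gives response $y$ the
score $s_{y|x}(\theta)\in\setR$ under prompt $x$, and we write
$s_{yz|x}\triangleq s_{y|x}-s_{z|x}$. A dataset $\bD$ is a finite multiset of
entries $(x,y,z,c)\in\cB\times\cA\times\cA\times\cC$, where a larger $c$ is more
favorable to $y$. Training minimizes
\begin{equation}
  \Loss(\theta|\bD)\triangleq\cR(\theta)
  +\sum_{(x,y,z,c)\in\bD}\ell\bigl(s_{yz|x}(\theta),c\bigr),
\end{equation}
where $\cR:\setR^D\to\setR$ and $\ell:\setR\times\cC\to\setR$. We assume no
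regularity unless we say so.

\subsection{Examples of scores and losses}

The scores may be free parameters, linear functions of an embedding, or outputs
of a network. In DPO, for a constant $\beta>0$ and a reference policy
$\pi_{\rm ref}$,
\begin{equation}
\label{eq:dpo}
  s_{yz|x}(\theta)=\beta\log\frac{\pi_\theta(y|x)}{\pi_\theta(z|x)}
  -\beta\log\frac{\pi_{\rm ref}(y|x)}{\pi_{\rm ref}(z|x)}.
\end{equation}

A GBT loss~\cite{gbt} has the form
$\ell(s,c)=\log\int_\cC e^{s\gamma}f(d\gamma)-cs$, where $f$ is a probability
measure on $\cC$ with finite exponential moments. Generalized Preference
Optimization~\cite{gpo} takes $\cC=\{-1,1\}$ and $\ell(s,c)=\ell_0(cs)$. It
includes DPO with $\ell_0(s)=\log(1+e^{-s})$, SLiC~\cite{slic} with
$\ell_0(s)=\max(0,1-s)$, and IPO~\cite{ipo} with $\ell_0(s)=(1-s)^2$.

\subsection{The original hypotheses}

To compare statements, we record Assumptions~1--3 of~\cite{bareilles}.
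\begin{itemize}
  \item[(H1)] Every score $s_{y|x}$ is $C^1$.
  \item[(H2)] The functions $\cR$ and $\ell(\cdot,c)$ are $C^2$, $\max\cC$
  exists, and $\partial_s\ell(\cdot,\max\cC)<0$ everywhere.
  \item[(H3)] The functions $\cR$ and $\ell$ are $C^2$, $\cC$ is an interval, and
  $\partial_c\partial_s\ell<0$ everywhere.
\end{itemize}
Theorem~1 of~\cite{bareilles} treats added comparisons under (H1) and (H2), and
its Theorem~2 treats intensified comparisons under (H1) and (H3). Both require
$\nabla s_{yz|x}(\theta^*)\neq0$ for the comparisons concerned, at a point
$\theta^*$ where
\begin{equation}
\label{eq:nondegenerate}
  \nabla\Loss(\theta^*|\bD)=0
  \qquad\text{and}\qquad
  H\triangleq\nabla^2\Loss(\theta^*|\bD)\succ0.
\end{equation}
We only require $\theta^*$ to be a \emph{strict local minimum}, that is, the only
minimizer of $\Loss(\cdot|\bD)$ on some neighborhood of $\theta^*$. This follows
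from~\eqref{eq:nondegenerate} by the second-derivative test, since
$\Loss(\theta^*+v|\bD)-\Loss(\theta^*|\bD)=\frac12v^THv+o(\|v\|^2)$ is positive
for small $v\neq0$.

\section{Pairwise Monotonicity}
\label{sec:monotonicity}

\subsection{Defining monotonicity, and a criterion for it}

Each of the next two subsections describes an operation which, given a triple
$(x,y,z)$ and an amount $\varepsilon\geq0$, turns $\bD$ into a dataset
$\bD^\varepsilon$ that is more favorable to $y$ against $z$ under $x$. The
following definition covers both, and combines Definitions~1 and~2
of~\cite{bareilles}.

\begin{definition}
\label{def:local}
The loss is \emph{locally pairwise monotone} at $\bD$ and $\theta^*$ for the
operation if there are a neighborhood $\cU$ of $\theta^*$ and $\varepsilon_0>0$
with the following property. For every triple $(x,y,z)$, every
$\varepsilon\in[0,\varepsilon_0]$ and every minimizer $\theta^\varepsilon$ of
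$\Loss(\cdot|\bD^\varepsilon)$ on $\cU$,
\begin{equation}
\label{eq:monotone}
  s_{yz|x}(\theta^\varepsilon)\geq s_{yz|x}(\theta^*).
\end{equation}
\end{definition}

Both sides vanish when $y=z$, so we take $y\neq z$ from now on.

\begin{lemma}
\label{lem:main}
Let $\theta^*$ be the only minimizer of $\Loss(\cdot|\bD)$ on a set $\cU$.
Suppose that, for some nonincreasing $h:\setR\to\setR$ and all $\theta$,
\begin{equation}
\label{eq:h}
  \Loss(\theta|\bD')=\Loss(\theta|\bD)+h\bigl(s_{yz|x}(\theta)\bigr).
\end{equation}
Then every minimizer $\theta'$ of $\Loss(\cdot|\bD')$ on $\cU$ satisfies
$s_{yz|x}(\theta')\geq s_{yz|x}(\theta^*)$.
\end{lemma}

\begin{proof}
If $\theta\in\cU$ and $s_{yz|x}(\theta)<s_{yz|x}(\theta^*)$, then
$\theta\neq\theta^*$, and therefore
\begin{equation}
\label{eq:key}
  \Loss(\theta|\bD')
  =\underbrace{\Loss(\theta|\bD)}_{>\,\Loss(\theta^*|\bD)}
  +\underbrace{h\bigl(s_{yz|x}(\theta)\bigr)}_{\geq\,h(s_{yz|x}(\theta^*))}
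  >\Loss(\theta^*|\bD').
\end{equation}
So $\theta$ is not a minimizer.
\end{proof}

\subsection{Adding an unequivocal comparison}
\label{sec:addition}

The first operation appends the entry $(x,y,z,\max\cC)$ with weight
$\varepsilon$. By definition, this means that
\begin{equation}
\label{eq:addition}
  \Loss(\theta|\bD^\varepsilon)
  =\Loss(\theta|\bD)+\varepsilon\,\ell\bigl(s_{yz|x}(\theta),\max\cC\bigr).
\end{equation}

\begin{assumption}
\label{ass:max}
The set $\cC$ has a maximum, and $\ell(\cdot,\max\cC)$ is nonincreasing.
\end{assumption}

This is weaker than (H2). It holds for DPO and SLiC by inspection. It also holds
for every GBT loss for which $\max\cC$ exists, because
$\ell(s,\max\cC)=\log\int_\cC e^{-s(\max\cC-\gamma)}f(d\gamma)$.

\begin{theorem}
\label{th:addition}
Under Assumption~\ref{ass:max}, the loss is locally pairwise monotone for the
addition of an unequivocal comparison, at every dataset $\bD$ and every strict
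local minimum $\theta^*$ of $\Loss(\cdot|\bD)$. In particular, this holds under
\textup{(H2)} and~\eqref{eq:nondegenerate}.
\end{theorem}

\begin{proof}
Let $\cU$ be a neighborhood on which $\theta^*$ is the only minimizer. For any
triple and any $\varepsilon\geq0$, equation~\eqref{eq:addition} is~\eqref{eq:h}
with the nonincreasing function $h=\varepsilon\,\ell(\cdot,\max\cC)$.
Lemma~\ref{lem:main} gives~\eqref{eq:monotone}.
\end{proof}

This completes the proof of~\cite[Theorem~1]{bareilles}. By~\eqref{eq:dpo}, it
has the following meaning for DPO.

\begin{corollary}
Let $\theta^*$ be the only minimizer of the DPO loss on a neighborhood $\cU$.
Adding a preference for $y$ over $z$ under $x$, with any nonnegative weight, and
minimizing again on $\cU$ cannot decrease $\pi_\theta(y|x)/\pi_\theta(z|x)$.
\end{corollary}

Assumption~\ref{ass:max} cannot be omitted. Take the IPO loss, an empty dataset,
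$s_{yz|x}(\theta)=\theta\in\setR$ and $\cR(\theta)=(\theta-2)^2$. Then
$\theta^*=2$, whereas $\theta^\varepsilon=(2+\varepsilon)/(1+\varepsilon)<2$ for
all $\varepsilon>0$.

\subsection{Intensifying comparisons}
\label{sec:intensification}

An \emph{intensification} for $(x,y,z)$ raises the values of some entries
$(x,y,z,c)$, lowers the values of some entries $(x,z,y,c)$, and changes nothing
else. The second operation of~\cite{bareilles} is a special case. There,
$\bD^\varepsilon$ has the value $\proj_\cC(c+\varepsilon)\geq c$ in each entry of
the first kind and $\proj_\cC(c-\varepsilon)\leq c$ in each entry of the second
kind, where $\proj_\cC$ returns a nearest point of $\cC$.\footnote{We consider
the values of $\varepsilon$ for which these nearest points exist. If $\cC$ is
closed, that is every $\varepsilon$. If $\cC$ is any interval, it includes every
$\varepsilon$ below a positive threshold independent of the triple, since $\bD$
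is finite.}

\begin{assumption}
\label{ass:differences}
For all $a\leq b$ in $\cC$, the function
$\delta_{a,b}\triangleq\ell(\cdot,b)-\ell(\cdot,a)$ is nonincreasing.
\end{assumption}

This is weaker than (H3), under which
\begin{equation}
\label{eq:cross}
  \delta_{a,b}'(s)=\int_a^b\partial_c\partial_s\ell(s,c)\,dc<0
  \qquad\text{for }a<b.
\end{equation}
It holds for every GBT loss, since $\delta_{a,b}(s)=-(b-a)s$. It also holds for
DPO, SLiC and IPO, where $\delta_{-1,1}(s)=\ell_0(s)-\ell_0(-s)$ and an
intensification flips binary labels.

\begin{theorem}
\label{th:intensification}
Under Assumption~\ref{ass:differences}, the loss is locally pairwise monotone
for comparison intensification, at every dataset $\bD$ and every strict local
minimum $\theta^*$ of $\Loss(\cdot|\bD)$. In particular, this holds under
\textup{(H3)} and~\eqref{eq:nondegenerate}.
\end{theorem}

\begin{proof}
Choose $\cU$ as before and write $t=s_{yz|x}(\theta)$. Raising an entry
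$(x,y,z,c)$ to the value $c'\geq c$ adds $\delta_{c,c'}(t)$ to the loss. Lowering
an entry $(x,z,y,c)$ to the value $c'\leq c$ adds $-\delta_{c',c}(-t)$. Each of
these terms is nonincreasing in $t$. Apply Lemma~\ref{lem:main} with $h$ equal to
their sum.
\end{proof}

This completes the proof of~\cite[Theorem~2]{bareilles}.

\section{Other Forms of Monotonicity}
\label{sec:other}

The main result is now proved. This section draws two more conclusions from the
same comparison of loss values.

\subsection{Global pairwise monotonicity}

\begin{theorem}
\label{th:global}
Let $\bD'$ be obtained from $\bD$ by finitely many positive-weight additions and
intensifications, all for the same triple $(x,y,z)$. Let $\theta^*$ and $\theta'$
be global minimizers of $\Loss(\cdot|\bD)$ and $\Loss(\cdot|\bD')$. Then
$s_{yz|x}(\theta')\geq s_{yz|x}(\theta^*)$ in each of the following cases.
\begin{itemize}
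  \item[\textup{(a)}] The minimizer $\theta^*$ is unique,
  Assumption~\ref{ass:max} holds if additions are used, and
  Assumption~\ref{ass:differences} holds if intensifications are used.
  \item[\textup{(b)}] We have $\bD'\neq\bD$, \textup{(H2)} holds if additions are
  used, and \textup{(H3)} holds if intensifications are used.
\end{itemize}
\end{theorem}

\begin{proof}
Summing the functions $h$ of the successive operations gives~\eqref{eq:h} with a
nonincreasing $h$. Case~(a) is then Lemma~\ref{lem:main} with $\cU=\setR^D$. In
case~(b), at least one operation changes the data, so $h$ is strictly decreasing
by (H2) or~\eqref{eq:cross}. For any $\theta$ with
$s_{yz|x}(\theta)<s_{yz|x}(\theta^*)$, inequality~\eqref{eq:key} therefore still
holds, now with $\geq$ under the first brace and $>$ under the second. Hence
$\theta\neq\theta'$.
\end{proof}

Theorem~3 of~\cite{bareilles} assumes, besides (H1) and (H2) or (H3), that each
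data term is convex in $\theta$ and that $\cR$ is strongly convex on compact
sets. The loss is then strictly convex and has at most one minimizer, so
case~(a) contains that theorem. Case~(b) uses neither convexity nor uniqueness.

\subsection{Strict pairwise monotonicity}

The theorems of~\cite{bareilles} assert a weak inequality, but the proofs there
give a strict one when $\nabla s_{yz|x}(\theta^*)\neq0$. We recover it from a
first-order condition, in the manner of Edlin and Shannon~\cite{edlin}.

\begin{proposition}
\label{prop:strict}
In Lemma~\ref{lem:main}, suppose also that $\cU$ is a neighborhood of $\theta^*$,
that $\Loss(\cdot|\bD)$, $s_{yz|x}$ and $h$ are differentiable, that $h'<0$, and
that $\nabla s_{yz|x}(\theta^*)\neq0$. Then
$s_{yz|x}(\theta')>s_{yz|x}(\theta^*)$.
\end{proposition}

\begin{proof}
Since $\nabla\Loss(\theta^*|\bD)=0$, we have
$\nabla\Loss(\theta^*|\bD')=h'(s_{yz|x}(\theta^*))\nabla s_{yz|x}(\theta^*)\neq0$.
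Thus $\theta^*$ is no longer a minimizer on $\cU$, and
$\Loss(\theta'|\bD')<\Loss(\theta^*|\bD')$. As
$\Loss(\theta'|\bD)\geq\Loss(\theta^*|\bD)$, this forces
$h(s_{yz|x}(\theta'))<h(s_{yz|x}(\theta^*))$, and the claim follows because $h$
is decreasing.
\end{proof}

The condition $h'<0$ holds for every positive-weight addition under (H2), and
for every intensification that changes an entry under (H3). The exact
first-order rate computed in~\cite{bareilles} can also be obtained without the
implicit function theorem; see Appendix~\ref{app:rate}.

\section{Conclusion}
\label{sec:conclusion}

Favoring $y$ over $z$ changes the loss by a nonincreasing function of
$s_{yz|x}$. Such a change cannot give an advantage to a parameter with a smaller
value of $s_{yz|x}$. This fact alone accounts for local and global pairwise
monotonicity, whatever the architecture that computes the scores.

\paragraph*{Limitations.}
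The argument controls the score difference of the compared pair only. It gives
no guarantee on individual scores or probabilities. Like the original theorem,
it concerns minimizers on a fixed set rather than the path of a training
algorithm. For a large perturbation, a minimizer on $\cU$ may lie on the boundary
of $\cU$, and then need not be a local minimum of the unconstrained loss.

\appendix
\begin{center}
  {\Large\bf Supplemental material}
\end{center}

\section{Existence of the new minimizers and their first-order variation}
\label{app:rate}

No proof above depends on this appendix. It shows that, under the original
hypotheses, the minimizers in Definition~\ref{def:local} exist and are true local
minima for small $\varepsilon$. It also recovers the expansion
of~\cite{bareilles}, by the usual computation of an influence function
(see, e.g.,~\cite{koh}).

Assume (H1) and~\eqref{eq:nondegenerate}, together with (H2) for addition or (H3)
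for intensification. Let $\cU$ be a closed ball centered at $\theta^*$ on which
$\theta^*$ is the only minimizer of $L\triangleq\Loss(\cdot|\bD)$. Fix a triple,
and put $m=s_{yz|x}$, $t^*=m(\theta^*)$ and $g=\nabla m(\theta^*)$. As in
Section~\ref{sec:monotonicity},
$\Loss(\cdot|\bD^\varepsilon)=L+h_\varepsilon\circ m$.

For addition, $h_\varepsilon=\varepsilon\,\ell(\cdot,\max\cC)$, and we set
$\alpha=-\partial_s\ell(t^*,\max\cC)$. For intensification, let $P$ be the
multiset of values $c<\sup\cC$ of the entries $(x,y,z,c)$, and let $N$ be the
multiset of values $c>\inf\cC$ of the entries $(x,z,y,c)$. For small
$\varepsilon$,
\[
  h_\varepsilon(t)=\sum_{c\in P}\bigl[\ell(t,c+\varepsilon)-\ell(t,c)\bigr]
  +\sum_{c\in N}\bigl[\ell(-t,c-\varepsilon)-\ell(-t,c)\bigr],
\]
and we set
$\alpha=-\sum_{c\in P}\partial_c\partial_s\ell(t^*,c)
-\sum_{c\in N}\partial_c\partial_s\ell(-t^*,c)$.
In both cases $h_\varepsilon\to0$ uniformly on compact sets as
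$\varepsilon\to0^+$, and $h_\varepsilon'(t)/\varepsilon\to-\alpha$ as
$(\varepsilon,t)\to(0^+,t^*)$.

\begin{proposition}
The function $\Loss(\cdot|\bD^\varepsilon)$ has a minimizer on $\cU$. For any
choice of minimizers $\theta^\varepsilon$, we have $\theta^\varepsilon\to\theta^*$
as $\varepsilon\to0^+$, and
\[
  s_{yz|x}(\theta^\varepsilon)-s_{yz|x}(\theta^*)
  =\varepsilon\alpha\,g^TH^{-1}g+o(\varepsilon).
\]
\end{proposition}

\begin{proof}
Minimizers exist by continuity and compactness. Comparing $\theta^\varepsilon$
with $\theta^*$ gives
\[
  0\leq L(\theta^\varepsilon)-L(\theta^*)
  \leq2\sup_\cU|h_\varepsilon\circ m|\longrightarrow0.
\]
Every limit point of $\theta^\varepsilon$ thus minimizes $L$ on the compact set
$\cU$, and so $v\triangleq\theta^\varepsilon-\theta^*\to0$. For small
$\varepsilon$ the point $\theta^\varepsilon$ is interior to $\cU$, hence
\[
  0=\nabla L(\theta^\varepsilon)
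  +h_\varepsilon'(m(\theta^\varepsilon))\nabla m(\theta^\varepsilon)
  =Hv+o(\|v\|)-\varepsilon\alpha g+o(\varepsilon).
\]
As $H$ is invertible, this gives first $v=O(\varepsilon)$ and then
$v=\varepsilon\alpha H^{-1}g+o(\varepsilon)$. Substituting into
$m(\theta^\varepsilon)-m(\theta^*)=g^Tv+o(\|v\|)$ finishes the proof.
\end{proof}

\end{document}
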